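\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ba}{\bar\alpha}

\begin{document}

\title{The Optimal Nonconvex Penalty for Robust Sparse Recovery and Its Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell_1$-loss is often combined with a nonconvex penalty to recover a sparse signal in impulsive noise, in the expectation that the loss supplies robustness and the penalty supplies accuracy. This work determines when that expectation holds for the global minimizer. For symmetric noise with arbitrary tails, we identify a concave function of the noise that a separable penalty must dominate, and we show that this function is itself an optimal penalty, both up to logarithmic factors. For $\alpha$-stable noise it leads to the $\ell_q$ penalty with $q=2(1-\alpha)/(2-\alpha)$ if $\alpha<1$, and $q=0$ otherwise. With a random partial DCT matrix, this penalty recovers all $k$-sparse signals to below the noise level from about $k^{2-\min(\alpha,1)/2}$ measurements, and no separable penalty does better. Every symmetric convex penalty needs order $k^2$. Nonconvex regularization thus gives a polynomial saving, from $k^2$ to $k^{3/2}$ in Cauchy noise. It can also destroy robustness: if $\alpha\le(1-q)/(2-q)$, the $\ell_q$ penalty fails at every polynomial sample size, however it is tuned. We obtain the exact sample exponent for all $\alpha<2$ and $0\le q\le1$, for both DCT and Gaussian matrices.
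\end{abstract}

\section{Introduction}
Compressive sensing (CS) seeks a $k$-sparse signal $x\in\R^n$ from $m<n$ measurements
\begin{equation}
y=Ax+\xi,
\end{equation}
where $A$ is the sensing matrix and $\xi$ is noise. When the noise is Gaussian, $\ell_1$-regularized least squares succeeds with $m$ nearly linear in $k$, whether $A$ is Gaussian or a randomly subsampled Fourier-type transform [2]. Nonconvex penalties, such as $\ell_q$ with $q<1$, the smoothly clipped absolute deviation (SCAD) and the minimax concave (MC) penalty, are known to improve on $\ell_1$ in several respects [3]--[5], and limitations common to convex penalties are studied in [6]. In this setting, however, there is room to improve the sample size only by constant or logarithmic factors.

When the noise is impulsive, the squared loss is commonly replaced by the $\ell_1$-loss, which gives the $\ell_1$-regularized least-absolute ($\ell_1$-LA) estimator. This estimator and its Huber analogue are nearly optimal if $A$ spreads sparse vectors over many measurements [7]--[9]. Gaussian matrices do so, but Fourier-type matrices do not. For the latter, the near-linear guarantees for grossly corrupted measurements in [10], [11] assume that the signal has random signs. For arbitrary signs, the linear program of Chen and De [12] uses about $k^2$ samples.

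Wen, Yang, Pei, Yu and Liu [1] proposed to use the two devices together:
\begin{equation}\label{eq:est}
\hat x\in\arg\min_z\ F(z),\qquad F(z)=\frac1m\|y-Az\|_1+P(z),
\end{equation}
where $P$ is a generalized nonconvex penalty, into which we absorb the regularization parameter. They expected \eqref{eq:est} to be as robust as $\ell_1$-LA and more accurate. They supported this with experiments on orthonormal Gaussian and partial discrete cosine transform (DCT) matrices, in Gaussian mixture and symmetric $\alpha$-stable (S$\alpha$S) noise. Their theorem concerns the convergence of an algorithm for a smoothed version of \eqref{eq:est}. Convergence without smoothing has been studied since [13], [14], and the oracle estimator is known to be a local minimizer for SCAD and MC under suitable conditions [15]. These results do not tell how many measurements \eqref{eq:est} needs, or which penalty to use. We answer both questions, up to logarithmic factors.

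\subsection{Contributions}
First, we characterize the penalties for which \eqref{eq:est} recovers every $k$-sparse signal to below the noise level (Theorems 1 and 2). The penalty must lie above an explicit concave function $B$, computed from the noise, and it must be small at a single point, determined by $k$ and the type of matrix. It follows that $B$, multiplied by a power of $\log n$, is optimal among all separable penalties. No moment or tail decay is assumed.

Second, we obtain the complete phase diagram in S$\alpha$S noise (Theorem 4). With the best tuning, the $\ell_q$ penalty needs
\[
m=k^{\frac{3-q}{2\zeta}+o(1)}\ \ \text{(DCT)},\qquad m=k^{\frac{2-q}{2\zeta}+o(1)}\ \ \text{(Gaussian)}
\]
measurements, where
\begin{equation}\label{eq:zeta}
\zeta=\min\Big\{1-\frac q2,\ 1-(1-q)\Big(\frac1\alpha-1\Big)\Big\}.
\end{equation}
If $\zeta\le0$, no polynomial number suffices.

Third, we prove that with a DCT matrix every symmetric convex penalty needs order $k^2$ measurements (Theorem 3), while the best $\ell_q$ penalty needs $k^{2-\min(\alpha,1)/2+o(1)}$. We know of no earlier polynomial separation between convex and nonconvex regularization of sparse vectors for a standard CS matrix.

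The main tool is a lower bound on the $\ell_1$-loss that holds on all of $\R^n$ (Lemma 4). Its role is analogous to that of the null consistency condition of Zhang and Zhang [5] for least squares. Its proof uses Maurey's empirical method, as in [16], and a scale-by-scale entropy estimate in the spirit of work on $L_1$ discretization [17]. The matching converse uses the idea behind the quotient property [18], [19].

\subsection{Outline and Notations}
Section II describes the model and Section III constructs the penalty. Section IV gives the recovery analysis, which Section V applies to the two noise models of [1]. Section VI concludes.

\textit{Notations:} Throughout, $L=\log n$, $1\le k\le m/L^7$, $m\le n/2$, and $n$ is large. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. The constants $c,C>0$ may change from line to line. They depend only on $c_0$ in \eqref{eq:noise} and, in Section V, on the fixed parameters of the noise and the penalty family. The restriction of $h$ to an index set $S$ is $h_S$, $I(\cdot)$ is the indicator, and $a_+=\max(a,0)$. We write $\mathcal N(T,R)$ for the least number of Euclidean balls of radius $R$ that cover $T$.

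\section{Measurement Model and Sparsity Inducing Penalties}
We consider the two matrices used in [1], scaled so that $AA^T=nI_m$. Each has a parameter $\kappa$ that measures how strongly it can concentrate a $k$-sparse vector.

(i) Partial DCT, with $\kappa=k$. The rows form a uniformly random $m$-subset of the rows of
\[
\Big(c_t\cos\frac{\pi(2j+1)t}{2n}\Big)_{0\le t,j<n},
\]
where the factor $c_t$ equals $1$ for $t=0$ and $\sqrt2$ otherwise.

(ii) Orthonormal Gaussian, with $\kappa=1$. Here $A/\sqrt n$ consists of $m$ rows of a uniformly random orthogonal matrix.

The entries of $\xi$ are independent of $A$, independent and identically distributed, and symmetric. Their law may depend on $n$. We assume only that, for a fixed $c_0\in(0,1]$,
\begin{equation}\label{eq:noise}
c_0r\le\Pr(|\xi_i|\le r)\le r/c_0\quad(0\le r\le1),\qquad \Pr(|\xi_i|>1)\le1/5 .
\end{equation}
This fixes the unit in which errors are measured. It holds for S$\alpha$S noise after rescaling.

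A \emph{separable} penalty is $P(z)=\sum_jp(z_j)$, where $p$ is even, lower semicontinuous, nondecreasing on $[0,\infty)$, and $p(0)=0$. It is \emph{concave} if $p$ is also concave on $[0,\infty)$. In that case $p$ is subadditive and $p(u)/u$ is nonincreasing. The $\ell_q$ penalty is $p(u)=\nu|u|^q$ with $\nu>0$ and $0\le q\le1$, where $0^0=0$. The hard-thresholding, SCAD and MC penalties are concave. With a fixed shape and a free weight and threshold, they are within constant factors of $a\min(|u|,b)$, where $a,b>0$ are arbitrary.

A \emph{symmetric convex} penalty is a finite convex function on $\R^n$ that is invariant under permutations and sign changes of the coordinates. Examples are $\ell_1$, the elastic net and sorted $\ell_1$.

We measure the error in both the signal and the clean measurements, by
\[
\|h\|_A=\|h\|_2+\|Ah\|_2/\sqrt m .
\]
For given $A$ and $\xi$, the \emph{uniform error} $\Err(P)$ is the supremum of $\|\hat x-x\|_A$ over all $k$-sparse $x$ and all global minimizers $\hat x$ of \eqref{eq:est}. We set $\Err(P)=\infty$ if a minimizer fails to exist for some such $x$.

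\section{Proposed Penalty}
Define
\begin{equation}\label{eq:B}
B(u)=\frac1{m^2}\max\big\{\|e\|_1:\ |e_i|\le|\xi_i|\ \text{for all } i,\ \ \|e\|_2\le m|u|\big\}.
\end{equation}
We may take $e\ge0$ in \eqref{eq:B}, so $B$ is the value of a linear objective under convex constraints. It is therefore concave and nondecreasing on $[0,\infty)$. By the optimality conditions, the maximum is attained at a clipped copy of the noise,
\[
\xi^{(t)}_i=\mathrm{sign}(\xi_i)\min(|\xi_i|,t).
\]
Thus the graph of $B$ is traced by $(\|\xi^{(t)}\|_2/m,\ \|\xi^{(t)}\|_1/m^2)$ as $t$ grows, and is flat afterwards.

The reason for this definition is as follows. About $m$ coefficients of size $u$ can reproduce any vector of Euclidean norm $mu$. If they are spent on fitting noise, they lower the loss by $mB(u)$. A penalty must therefore charge about $B(u)$ for each of them. The substance of the analysis is that no other configuration of coefficients fits the noise more cheaply, apart from logarithmic factors. The proposed penalty is
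\begin{equation}\label{eq:pstar}
p^*(u)=L^{10}B(u).
\end{equation}
Although $B$ depends on the realized noise, any concave majorant of $p^*$ can be used. Section V gives deterministic ones that have the same sample complexity.

By \eqref{eq:noise}, w.h.p.\ at least $3m/4$ entries satisfy $|\xi_i|\ge c_0/5$. Taking $e$ constant on these entries gives
\begin{equation}\label{eq:Blow}
mB(u)\ge c\min(\sqrt m\,u,1)\qquad(u\ge0).
\end{equation}

\section{Recovery Analysis}
We first state five lemmas and then the main results. The proofs are in the appendices. Put
\[
G(h)=\frac{\|\xi-Ah\|_1-\|\xi\|_1}{m},\qquad
\Phi(v)=\sum_i\min(v_i^2,|v_i|),\qquad
N_u(h)=\sum_j\min\Big(\frac{|h_j|}u,1\Big).
\]
The function $G$ is the change in loss caused by an error $h$. It is convex, and $G(0)=0$. The quantity $N_u(h)$ is the sparsity of $h$ at scale $u$. Let $x^\circ$ be the ramp with $x^\circ_j=2-(2j+1)/k$ for $0\le j<k$ and $x_j^\circ=0$ otherwise.

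\textbf{Lemma 1.} Let $M=\lfloor m/L^5\rfloor$. For either matrix, the following hold w.h.p.

(a) $|A_{ij}|\le C\sqrt L$, and $\frac12\|h\|_2^2\le\|Ah\|_2^2/m\le\frac32\|h\|_2^2$ for all $M$-sparse $h$.

(b) For all $h$,
\[
\tfrac12\|h\|_2-2\|h\|_1/\sqrt M\ \le\ \|Ah\|_2/\sqrt m\ \le\ 2\|h\|_2+2\|h\|_1/\sqrt M .
\]

(c) If $\|h\|_1\le11\sqrt k\|h\|_2$, then $\Phi(Ah)/m\ge c\min(\|h\|_2^2,\|h\|_2/\sqrt\kappa)$.

(d) $\|Ax^\circ\|_1/m\le3\sqrt{k/\kappa}$.

Parts (c) and (d) are the only places where the two matrices differ.

\textbf{Lemma 2.} Suppose that $A$ satisfies Lemma 1. For $\Lambda\ge L^3$, let
\begin{align*}
U_\Lambda&=\{Ah:\ \|Ah\|_1\le\Lambda,\ N_{\sqrt\Lambda/m}(h)\le m/L^6\},\\
V_\Lambda&=\{Ah:\ \Phi(Ah)\le\Lambda,\ N_{1/\sqrt m}(h)\le\Lambda/L^6\}.
\end{align*}
There is a $1$-net $U'_\Lambda\subset U_\Lambda$ in the $\ell_\infty$-norm, containing $0$, such that
\begin{equation}\label{eq:thin}
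\log\mathcal N(T,R)\le\frac{C\Lambda^2}{L^3R^2}\quad\text{for all }R>0
\end{equation}
holds for $T=U'_\Lambda$. If $\Lambda\le m$, it also holds for $T=V_\Lambda$.

\textbf{Lemma 3.} Let $T\subset\R^m$ contain $0$ and satisfy \eqref{eq:thin}. Let $Y_1,\dots,Y_m$ be independent, centered, $2$-Lipschitz random functions on $\R$ with $Y_i(0)=0$. With probability at least $1-1/n$,
\[
\sup_{v\in T}\Big|\sum_iY_i(v_i)\Big|\le C\Lambda/\sqrt L .
\]

Lemmas 2 and 3 control the loss even when $Ah$ is concentrated on few measurements.

\textbf{Lemma 4.} W.h.p., for all $h\in\R^n$,
\begin{equation}\label{eq:master}
G(h)\ge\frac cm\Phi(Ah)-4L^9\sum_jB(h_j)-\frac{L^3}m .
\end{equation}

\textbf{Lemma 5.} W.h.p., for every $u>0$ there is a $2m$-sparse $h$ with $\|h\|_\infty\le L^2u$ and $G(h)=-mB(u)$.

Lemma 4 bounds what can be gained by fitting noise, and Lemma 5 shows that this bound is attained at every scale, up to logarithms. Each of the next three theorems holds on a single event for all the penalties that it covers. The negative results therefore allow any data-dependent tuning that is common to all signals.

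\textbf{Theorem 1.} There is $c_1>0$ such that the following holds w.h.p. If a concave penalty and a number $\rho>0$ satisfy
\begin{equation}\label{eq:suff}
p(u)\ge L^{10}B(u)\ \ \text{for all }u,\qquad
kp(\rho/\sqrt k)\le c_1\min(\rho^2,\rho/\sqrt\kappa),
\end{equation}
then $\Err(P)\le4\rho$. The bound $\|\hat x-x\|_A\le4\rho$ also holds for every compressible $x$ such that $P(x_{S^c})\le kp(\rho/\sqrt k)$ for some set $S$ of size $k$.

\textbf{Theorem 2.} There is $c_2\in(0,1)$ such that the following holds w.h.p. Let $P$ be any separable penalty and let $0<\rho\le c_2$. If for every $k$-sparse $x$ some minimizer of \eqref{eq:est} satisfies $\|\hat x-x\|_A\le\rho$, then
\begin{equation}\label{eq:nec}
p(u)\ge\frac{B(u)}{4L^2}\ \ \text{for all }u\ge\frac{L^3\rho}{\sqrt m},\qquad
kp(\rho/\sqrt k)\le\frac{96\rho}{\sqrt\kappa}.
\end{equation}

If the first condition in \eqref{eq:nec} fails, the estimator fits the noise. If the second fails, it prefers to discard a ramp-shaped signal. For the DCT matrix this is cheap, because the measurements of a ramp resemble a few outliers.

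\textbf{Corollary 1.} Let $Q=k\sqrt\kappa\,B(1/\sqrt k)$. W.h.p., if $Q\le L^{-13}$, then the penalty \eqref{eq:pstar} has $\Err\le4/L$. If $Q>384L^2$, then every separable penalty has $\Err>c_2$.

The first claim is Theorem 1 with $\rho=1/L$. For the second, combine the two parts of \eqref{eq:nec} at $u=\rho/\sqrt k$ and use $B(\rho/\sqrt k)\ge\rho B(1/\sqrt k)$.

\textbf{Theorem 3.} Let $A$ be the partial DCT matrix, $m\le k^2/72$, and $x=3kx^\circ$. W.h.p., for every symmetric convex penalty, every minimizer of \eqref{eq:est} satisfies $\|\hat x-x\|_A\ge c_0/10$.

For concave penalties, including $\ell_1$, the lower bounds also hold for $\|\hat x-x\|_2$ alone, at the cost of a factor $CL^{5/2}$. Indeed, $F$ is concave and nonnegative on each of the finitely many pointed polyhedra on which the signs of $z$ and $y-Az$ are fixed. It therefore has a global minimizer at a vertex, and a vertex is $m$-sparse. By Lemma 1(b), $\|h\|_A\le CL^{5/2}\|h\|_2$ for $2m$-sparse $h$. For arbitrary penalties, the two norms are equivalent when $m/n$ is bounded below, as in the experiments of [1].

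\section{Application to Impulsive Noise Models}
\subsection{Symmetric $\alpha$-Stable Noise}
Fix $0<\alpha<2$ and put
\[
\ba=\min(\alpha,1),\qquad q^*=\frac{2(1-\ba)}{2-\ba}.
\]
Besides \eqref{eq:noise}, we use only that $ct^{-\alpha}\le\Pr(|\xi_i|>t)\le Ct^{-\alpha}$ for $t\ge1$.

\textbf{Lemma 6.} Let $\omega(r)=\min\{r,\ r^{q^*},\ m^{1/\ba-1}\}$. W.h.p., for all $u>0$,
\[
L^{-C}\omega(\sqrt m\,u)\le mB(u)\le L^C\omega(\sqrt m\,u).
\]

Let $k\to\infty$ with $m=\lfloor k^\theta\rfloor$ and $2m\le n\le k^{O(1)}$, where $\theta>1$ is fixed. We say that a family of penalties has \emph{sample exponent} $\theta^*\in[1,\infty]$ if both of the following hold.
\begin{itemize}
\item For $\theta>\theta^*$, there are $\delta>0$ and a member of the family, chosen independently of the data, with $\Err\le4k^{-\delta}$ w.h.p.
\item For $1<\theta<\theta^*$, w.h.p.\ all members have $\Err\ge c$.
\end{itemize}

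\textbf{Theorem 4.} Let $d=1$ for the DCT matrix and $d=0$ for the Gaussian matrix.

(a) For $0\le q\le1$, the $\ell_q$ penalties have sample exponent $\theta_q=(2+d-q)/(2\zeta)$, with $\zeta$ given by \eqref{eq:zeta}. If $\zeta\le0$, which means $\alpha\le(1-q)/(2-q)$, the exponent is $\theta_q=\infty$.

(b) The hard-thresholding, SCAD and MC families each have sample exponent $\min(\theta_0,\theta_1)$.

(c) The family of all separable penalties has sample exponent $\theta_{q^*}=1+d(1-\ba/2)$.

(d) The family of all symmetric convex penalties has sample exponent $\theta_1=1+d$.

(e) For the DCT matrix and $2-\ba/2<\theta<2$, w.h.p.\ the infimum of $\Err$ over all separable penalties equals $k^{2/\ba-1/2}m^{-1/\ba}$ up to a factor $L^{C}$. An $\ell_{q^*}$ penalty attains this rate.

\begin{table}[h]
\centering
\caption{Sample exponents of the $\ell_q$ penalty given by Theorem 4}
\begin{tabular}{llcccccc}
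\toprule
Matrix & Noise & $q=0$ & $q=0.2$ & $q=0.5$ & $q=0.7$ & $q=1$ & $q=q^*$\\
\midrule
DCT & $1\le\alpha<2$ & 1.50 & 1.56 & 1.67 & 1.77 & 2 & 1.50\\
DCT & $\alpha=2/3$ & 3 & 2.33 & 1.67 & 1.77 & 2 & 1.67\\
DCT & $\alpha=1/2$ & $\infty$ & 7 & 2.50 & 1.77 & 2 & 1.75\\
\midrule
Gaussian & $1\le\alpha<2$ & 1 & 1 & 1 & 1 & 1 & 1\\
Gaussian & $\alpha=2/3$ & 2 & 1.50 & 1 & 1 & 1 & 1\\
Gaussian & $\alpha=1/2$ & $\infty$ & 4.50 & 1.50 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

Table I includes the three values of $q<1$ tested in [1]. For $q\ge q^*$, the exponent does not depend on $\alpha$, so the robustness of $\ell_1$-LA is retained. In this range, lowering $q$ gives a polynomial gain for the DCT matrix and none for the Gaussian matrix. For $q<q^*$, the weight must be raised to keep the largest outliers from being fitted, and the exponent grows for both matrices. For the DCT matrix, $q^*$ is the unique best choice. The hard-thresholding, SCAD and MC penalties improve the exponent of $\ell_1$ there exactly when $\alpha>4/5$.

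\subsection{Gaussian Mixture Noise}
Let $\xi_i$ be centered Gaussian with standard deviation $1/2$, except that with a fixed probability in $(0,0.1]$ its standard deviation is $H/2$, where $H\ge1$. W.h.p., $\|\xi\|_1\le CmH$ and at least $cm$ entries exceed $H$ in magnitude. Hence $mB(u)$ is within constant factors of $\min(\sqrt m\,u,H)$. An optimal penalty is then SCAD or MC, becoming flat at about $H/\sqrt m$. By Theorem 1 and Corollary 1, the sample complexity for the DCT matrix is
\[
\min\{k^2,\ Hk^{3/2}\}
\]
up to logarithmic factors. The polynomial gain of nonconvex regularization disappears once the outliers are $\sqrt k$ times larger than the background noise.

\section{Conclusion}
Under the $\ell_1$-loss, the best separable penalty for uniform sparse recovery is determined by the tails of the noise. In stable noise it is an $\ell_q$ penalty with an explicit exponent. With DCT measurements it needs polynomially fewer samples than any symmetric convex penalty, whereas a penalty that is too concave loses the robustness of the loss. The results concern worst-case signals and global minimizers of the unsmoothed formulation, and the logarithmic factors have not been optimized. We do not show that the algorithm of [1], or any other efficient algorithm, finds these minimizers.

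\appendices

\section{Proof of Lemma 1}
(a) We use [2, Theorem 12.31]: for $m$ independent uniform samples from an orthonormal system of $n$ functions bounded by $K$, the normalized sampling matrix has restricted isometry constant $\delta_s\le\delta$ with probability at least $1-n^{-L^3}$, provided that $m\ge CK^2\delta^{-2}sL^4$. Since $\delta_M\le2M+1$ always, this gives $E\delta_M\to0$ for DCT rows drawn with replacement. The constant $\delta_M$ is a convex function of the sum of the outer products of the rows. The expectation of such a function can only decrease under sampling without replacement [20], [21]. Markov's inequality proves (a) for the DCT matrix.

For the Gaussian matrix and a fixed unit vector $h$, the vector $Ah$ has the law of the first $m$ entries of $\sqrt n\,g/\|g\|_2$, where $g$ is standard normal in $\R^n$. This gives the bound on the entries. It also shows that $\|Ah\|_2^2/m$ and $\|Ah\|_1/m$ are within $0.01$ of $1$ and $\sqrt{2/\pi}$, except with probability $Ce^{-cm}$. The $M$-sparse unit vectors have a $0.01$-net, taken support by support, of size $(Cn)^M=e^{o(m)}$. The usual net argument gives (a), together with $\|Ah\|_1/m\ge\|h\|_2/2$ for $M$-sparse $h$.

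(b) Split $h$ into blocks $h^1,h^2,\dots$ of $M$ entries in decreasing order of magnitude. Then $\sum_{l\ge2}\|h^l\|_2\le\|h\|_1/\sqrt M$, and (b) follows from (a) and the triangle inequality. For the Gaussian matrix, the same argument shows that the lower bound in (b) holds for $\|Ah\|_1/m$.

(c) Put $r=\|h\|_2$. Since $k/M\to0$, (b) gives $r/3\le\|Ah\|_2/\sqrt m\le3r$. For the DCT matrix, use $\|Ah\|_\infty\le11\sqrt{2k}\,r$ and $\Phi(v)\ge\|v\|_2^2/\max(1,\|v\|_\infty)$. For the Gaussian matrix we also have $\|Ah\|_1/m\ge r/3$. By the Cauchy--Schwarz inequality, at least $cm$ entries of $Ah$ then have magnitude at least $r/6$.

(d) We have $\|x^\circ\|_2^2\le4k/3$, so (a) settles the Gaussian case. Entry $t$ of the full DCT of $x^\circ$ equals
\[
c_t\cos\Big(\frac{\pi t}{2n}\Big)\sum_{|l|<k}\Big(1-\frac{|l|}k\Big)e^{\mathrm{i}\pi lt/n}.
\]
The sum is the Fej\'er kernel, which is nonnegative and has mean $1$ over $0\le t<2n$. Hence the mean absolute entry over $0\le t<n$ is at most $2\sqrt2<3$. The mean square is $\|x^\circ\|_2^2$, so the variance of $\|Ax^\circ\|_1/m$ is at most $4k/(3m)\to0$. Chebyshev's inequality completes the proof.

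\section{Proof of Lemma 2}
We need two preliminary facts. First, suppose that $N_u(h),N_u(h')\le s\le m/L^6$, and put $f=h-h'$. Outside a set of at most $2s$ indices, the entries of both $h$ and $h'$ have magnitude at most $u$. Hence $\|f\|_1\le\sqrt{2s}\|f\|_2+2su$. Bounding $\|f\|_2$ by Lemma 1(b) and using $s/M\to0$, we get
\begin{equation}\label{eq:nsp}
\|f\|_1\le6\sqrt{s/m}\,\|Af\|_2+4su .
\end{equation}

Second, the set $\{Af:\|f\|_1\le b\}$ can be covered by
\begin{equation}\label{eq:maurey}
\exp(CL^3b^2/z^2)\ \ \ell_\infty\text{-balls of radius }z,\quad\text{or by}\quad
\exp(CLmb^2/R^2)\ \ \ell_2\text{-balls of radius }R .
\end{equation}
This is Maurey's argument. The vector $Af$ is the mean of a random vector whose values are $0$ or $\pm b$ times a column of $A$. By Hoeffding's inequality, some average of $J$ copies is within $z$ of $Af$ in $\ell_\infty$ once $J\ge CL^2b^2/z^2$. By a variance computation, some average is within $R$ in $\ell_2$ once $J\ge2mb^2/R^2$. There are at most $(2n+1)^J$ averages. If the threshold on $J$ is below $1$, the single center $0$ suffices.

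Now let $T$ be $U_\Lambda$, or $V_\Lambda$ with $\Lambda\le m$. Every $v\in T$ has $\Phi(v)\le\Lambda$ and can be written as $Ah$ with $N_{\sqrt\Lambda/m}(h)\le m/L^6$. For $V_\Lambda$, this follows from $N_{\sqrt\Lambda/m}\le\sqrt{m/\Lambda}\,N_{1/\sqrt m}$. If $v,v'\in T$ and $\|v-v'\|_\infty\le2z$ with $z\ge1$, then
\begin{equation}\label{eq:l2}
\|v-v'\|_2^2\le2z\,\Phi(v-v')\le8z\big(\Phi(v)+\Phi(v')\big)\le16z\Lambda .
\end{equation}
By \eqref{eq:nsp}, $v-v'=Af$ with $\|f\|_1\le CL^{-3}\sqrt{z\Lambda}$. Apply \eqref{eq:maurey} at radius $z/2$ and move the centers into $T$. This covers the part of $T$ within $\ell_\infty$-distance $2z$ of $v'$ by $\exp(C\Lambda/(L^3z))$ balls of radius $z$ centered in $T$.

The set $T$ lies in the $\ell_\infty$-ball of radius $\Lambda$ about $0$. Halve the radius repeatedly and sum the geometric series. For every $z\in\{1,2,4,\dots\}$ we obtain a $z$-net of $T$ in $\ell_\infty$, contained in $T$, of size at most $\exp(C\Lambda/(L^3z))$. By \eqref{eq:l2}, it is a $4\sqrt{z\Lambda}$-net in $\ell_2$. This proves \eqref{eq:thin} for $R\ge4\sqrt\Lambda$, for $T$ and all its subsets.

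Let $R<4\sqrt\Lambda$, so that $\Lambda/L^3\le16\Lambda^2/(L^3R^2)$. Take $U'_\Lambda$ to be the net for $z=1$, with $0$ added. Its cardinality gives \eqref{eq:thin}. For $V_\Lambda$, start from the net for $z=1$. By \eqref{eq:nsp} with $s=\Lambda/L^6$ and $u=1/\sqrt m$, each point differs from its net point by $Af$ with $\|f\|_1\le C\Lambda/(L^3\sqrt m)$. The second bound in \eqref{eq:maurey} then adds at most $C\Lambda^2/(L^5R^2)$ to the logarithm of the covering number.

\section{Proof of Lemma 3}
The right side of \eqref{eq:thin} is below $\log2$ for $R=C\Lambda/L^{3/2}$ with $C$ large. Thus $T$ lies in a ball of radius $R_0=C\Lambda/L^{3/2}$ about $0$. Let $R_j=2^{-j}R_0$ for $j\le J=\lceil\log_2\sqrt m\rceil$. Join each $v\in T$ to $0$ through its nearest points in minimal $R_j$-nets. The links at level $j$ have length at most $3R_j$, and there are at most $\exp(C\Lambda^2/(L^3R_j^2))$ of them.

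By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ the increment of $\sum_iY_i$ along every link at every level $j$ is at most $C(\Lambda/L^{3/2}+R_j\sqrt L)$ in magnitude. Since $J\le CL$, these bounds sum to at most $C\Lambda/\sqrt L$. The remaining step from level $J$ to $v$ contributes at most $2\sqrt mR_J\le2R_0$.

\section{Proof of Lemma 4}
Fix $A$ as in Lemma 1 and assume \eqref{eq:Blow}. Since $B$ is concave and nondecreasing,
\begin{equation}\label{eq:NB}
N_u(h)B(u)\le\sum_jB(h_j)\qquad(u>0).
\end{equation}

\textit{Two uniform estimates.} Let $\ell_i(a)=|\xi_i-a|-|\xi_i|$. By symmetry and \eqref{eq:noise},
\[
E\ell_i(a)=E(|a|-|\xi_i|)_+=\int_0^{|a|}\Pr(|\xi_i|\le r)\,dr\ge\frac{c_0}2\min(a^2,|a|).
\]
Apply Lemmas 2 and 3 with $Y_i=\ell_i-E\ell_i$. W.h.p., for each of the $O(L)$ values $\Lambda=m2^{-j}\ge L^3$ with $j\ge0$,
\begin{equation}\label{eq:ev1}
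mG(h)\ge\frac{c_0}2\Phi(Ah)-C\Lambda/\sqrt L\quad\text{whenever }Ah\in V_\Lambda .
\end{equation}

Next let $O=\{i:|\xi_i|>1\}$, and apply the lemmas to $U'_\Lambda$ with $Y_i(a)=(I(i\in O)-\Pr(i\in O))|a|$. Every net point $v'$ then has $\|v'_O\|_1\le\Lambda/5+C\Lambda/\sqrt L$. If $\|v-v'\|_\infty\le1$, then $(|v_i|-1)_+\le|v'_i|$. Hence w.h.p., for every power of two $\Lambda\in[L^3,2L^3m]$,
\begin{equation}\label{eq:ev2}
\sum_{i\in O}(|v_i|-1)_+\le\Lambda/4\quad\text{for all }v\in U_\Lambda .
\end{equation}
The rest of the proof is deterministic.

\textit{Case 1: $N_{1/\sqrt m}(h)\le m/L^6$.} Suppose first that $\Phi(Ah)\le m$. Use \eqref{eq:ev1} with the smallest admissible $\Lambda\ge\max\{\Phi(Ah),L^6N_{1/\sqrt m}(h),L^3\}$. This $\Lambda$ is at most twice the maximum, so
\[
mG(h)\ge\frac{c_0}4\Phi(Ah)-L^6N_{1/\sqrt m}(h)-L^3 .
\]
By \eqref{eq:Blow} and \eqref{eq:NB}, $N_{1/\sqrt m}(h)\le Cm\sum_jB(h_j)$, and \eqref{eq:master} follows.

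If $\Phi(Ah)>m$, write $h=rh'$ with $r>1$ and $\Phi(Ah')=m$. Then $Ah'\in V_m$, so $G(h')\ge c_0/4$. Convexity gives $G(h)\ge rc_0/4$. Also $\Phi(Ah)\le r\|Ah'\|_1\le r(\Phi(Ah')+m)=2rm$, and \eqref{eq:master} follows again.

\textit{Case 2: $N_{1/\sqrt m}(h)>m/L^6$.} By continuity there is $u>1/\sqrt m$ with $N_u(h)=m/L^6$. By \eqref{eq:NB}, $mB(u)\le L^6\sum_jB(h_j)$. Since $\Phi(v)\le\|v\|_1$, it suffices to prove
\begin{equation}\label{eq:goal}
mG(h)\ge\tfrac14\|Ah\|_1-4L^3m^2B(u).
\end{equation}
If $mu\ge\|\xi\|_2$, then $m^2B(u)=\|\xi\|_1$, and \eqref{eq:goal} follows from the triangle inequality.

Otherwise choose $t$ with $\|\xi^{(t)}\|_2=mu$, and put $g=\|\xi^{(t)}\|_1$. We have $t>1$, because $\|\xi^{(1)}\|_2\le\sqrt m<mu$. At least one entry is clipped, so
\[
t\le g\le mt,\qquad (mu)^2\le tg,\qquad g\le m^2B(u).
\]
Choose a power of two $\Lambda\in[L^3g/t,\,2L^3g/t]$. If $\|Ah\|_1\le\Lambda t$, then
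\[
mG(h)\ge-\|Ah\|_1\ge\|Ah\|_1-4L^3g,
\]
which gives \eqref{eq:goal}.

If $\|Ah\|_1>\Lambda t$, write $h=rh'$ with $r>1$, $v=Ah'$ and $\|v\|_1=\Lambda t$. Since $\sqrt\Lambda/m\ge u/t$, we have $N_{\sqrt\Lambda/m}(h'/t)\le N_u(h)$. Thus $v/t\in U_\Lambda$. For each $i$,
\[
\ell_i(v_i)\ge|v_i|-2\min(|\xi_i|,|v_i|)\ge|v_i|-2|\xi_i^{(t)}|-2I(i\in O)(|v_i|-t)_+ .
\]
Summing and using \eqref{eq:ev2}, we get $mG(h')\ge\Lambda t-2g-\Lambda t/2\ge\Lambda t/4$. By convexity, $mG(h)\ge r\Lambda t/4=\|Ah\|_1/4$. This proves \eqref{eq:goal}.

\section{Proof of Lemma 5}
Given $A$ and the magnitudes $|\xi_i|$, the signs of $\xi$ are independent and uniform. By Hoeffding's inequality and Lemma 1(a), w.h.p.
\[
\|A^T\xi^{(t)}\|_\infty\le CL\|\xi^{(t)}\|_2\quad\text{for all }t\in\{0,|\xi_1|,\dots,|\xi_m|\}.
\]
Any other clipped vector is a convex combination of two of these. Their entries have matching signs, so the norm of the combination is at least the norm of each of its two terms. The bound therefore holds for all $t$, with $C$ doubled.

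Let $e=\xi^{(t)}$ attain the maximum in \eqref{eq:B}, and put $h'=A^Te/n$. Then
\[
Ah'=e,\qquad\|h'\|_1\le\sqrt n\|h'\|_2=\|e\|_2\le mu,\qquad\|h'\|_\infty\le L^2u .
\]
Let $h$ be an extreme point of the set of minimizers of $\|\cdot\|_1$ over $\{h:Ah=e,\ \|h\|_\infty\le L^2u\}$. At most $m$ of its entries lie outside $\{0,\pm L^2u\}$. Otherwise a nonzero vector in $\ker A$ would be supported on those entries. The $\ell_1$-norm would be locally affine along that vector, hence locally constant, contradicting extremality. Since $\|h\|_1\le mu$, at most $m$ entries equal $\pm L^2u$. Finally, $\|\xi-e\|_1=\|\xi\|_1-\|e\|_1$, so $G(h)=-mB(u)$.

\section{Proof of Theorem 1}
A minimizer exists by the vertex argument at the end of Section IV. Put $u_0=\rho/\sqrt k$. By \eqref{eq:suff}, $L^{10}B(u_0)\le c_1u_0^2$. In view of \eqref{eq:Blow}, this forces $u_0>1/\sqrt m$, and hence $p(u_0)\ge L^3/m$.

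Let $h=\hat x-x$, $r=\max(\|h\|_2,\rho)$ and $u=r/\sqrt k$. Optimality of $\hat x$ and subadditivity of $p$ give
\[
G(h)+P(h)\le2P(h_S)+2P(x_{S^c}).
\]
By Jensen's inequality, $P(h_S)\le kp(u)$. Lemma 4 and $p\ge L^{10}B$ now yield
\begin{equation}\label{eq:basic}
\frac cm\Phi(Ah)+\frac12P(h)\le5kp(u).
\end{equation}
At most $k$ entries of $h$ exceed $u$ in magnitude, and they contribute at most $\sqrt k\,r$ to $\|h\|_1$. Every other entry satisfies $|h_j|\le up(h_j)/p(u)$. Thus \eqref{eq:basic} gives $\|h\|_1\le11\sqrt k\,r$.

Suppose that $\|h\|_2>\rho$. Then Lemma 1(c), \eqref{eq:basic} and concavity give
\[
c\min(r^2,r/\sqrt\kappa)\le kp(u)\le\frac r\rho\,kp(u_0)\le c_1\min(r^2,r/\sqrt\kappa),
\]
which is false if $c_1$ is small. Hence $\|h\|_2\le\rho$ and $\|h\|_1\le11\sqrt k\rho$. Lemma 1(b) gives $\|Ah\|_2/\sqrt m\le3\rho$.

\section{Proof of Theorem 2}
For $x=0$ there is a minimizer $\hat x$ with $G(\hat x)\ge-\|A\hat x\|_1/m\ge-\rho$. Since $P\ge0$, it follows that $G(h)+P(h)\ge-\rho$ for all $h$. The vector of Lemma 5 then gives
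\[
2mp(L^2u)\ge mB(u)-\rho .
\]
If $c_2$ is small and $u\ge L\rho/\sqrt m$, then $mB(u)\ge2\rho$ by \eqref{eq:Blow}. Hence $p(L^2u)\ge B(u)/4\ge B(L^2u)/(4L^2)$. This is the first part of \eqref{eq:nec}.

For the second part, let $S$ be the support of $x^\circ$. Let $h^*$ minimize $G(h)+P(h_{S^c})$ over the compact set $\|h\|_A\le\rho$, and let $W$ be the minimum value. Consider the $k$-sparse signal
\[
x=ux^\circ-h^*_S,\qquad u=8\rho/\sqrt k,
\]
and a minimizer $\hat x=x+h$ with $\|h\|_A\le\rho$. We have $\|\hat x_S-ux^\circ\|_2\le2\rho$, so at most $k/4$ entries of this difference exceed $u/2$ in magnitude. At least $k/2$ entries of $x^\circ$ are at least $1$. Hence at least $k/4$ entries of $\hat x_S$ are at least $u/2$, and
\[
F(\hat x)-\|\xi\|_1/m=G(h)+P(h_{S^c})+P(\hat x_S)\ge W+\tfrac k4\,p(u/2).
\]
The competitor $z=h^*_{S^c}$ has residual $y-Az=uAx^\circ+\xi-Ah^*$. By Lemma 1(d),
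\[
F(z)-\|\xi\|_1/m\le W+u\|Ax^\circ\|_1/m\le W+24\rho/\sqrt\kappa .
\]
The claim follows from $F(\hat x)\le F(z)$ and $u/2\ge\rho/\sqrt k$.

The signal just used depends on the noise, as the uniform error permits. For $\ell_q$ with $q>0$, a fixed signal suffices. Take $x=ux^\circ$ with $u=C_q\rho/\sqrt k$ and $C_q$ large. Then $P(\hat x_S)\ge\frac k4p(u/2)\ge2kp(\rho/\sqrt k)$, while $P(h_S)\le kp(\rho/\sqrt k)$. The inequality $F(\hat x)\le F(h)$ gives $P(\hat x_S)-P(h_S)\le\|Ax\|_1/m$. This yields the second part of \eqref{eq:nec} with $3C_q$ in place of $96$.

\section{Proof of Theorem 3}
We may assume that $\|\hat x-x\|_2\le1$. Then $\hat x_j\ge2$ on the support $S$ of $x$, and $|\hat x_l|\le1$ off $S$. By optimality there is $w\in[-1,1]^m$ such that $g=A^Tw/m\in\partial P(\hat x)$, and $|w_i|=1$ wherever $(y-A\hat x)_i\ne0$.

Take $j\in S$, $l\notin S$ and $\sigma=\pm1$. Replacing $(\hat x_j,\hat x_l)$ by $(\sigma\hat x_l,\sigma\hat x_j)$ does not change $P$. The subgradient inequality gives $(g_j-\sigma g_l)(\hat x_j-\sigma\hat x_l)\ge0$. Thus $g_j\ge\|g_{S^c}\|_\infty$ for all $j\in S$. By $AA^T=nI_m$ and Lemma 1(a),
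\[
m^2\|g_{S^c}\|_2^2\ge(n-3m/2)\|w\|_2^2\ge n\|w\|_2^2/4,
\]
so $\|g_{S^c}\|_\infty\ge\|w\|_2/(2m)$. The entries of $x^\circ$ are nonnegative and sum to $k$. By Lemma 1(d),
\[
\frac{k\|w\|_2}{2m}\le\langle g,x^\circ\rangle=\frac{\langle w,Ax^\circ\rangle}m\le3 .
\]
The number of nonzero residuals is therefore at most $\|w\|_2^2\le36m^2/k^2\le m/2$. At the other indices, $(A(\hat x-x))_i=\xi_i$. At least $m/4$ of them have $|\xi_i|\ge c_0/5$. Hence $\|A(\hat x-x)\|_2/\sqrt m\ge c_0/10$.

\section{Proof of Lemma 6}
Put $r=\sqrt m\,u$ and $Z(t)=\#\{i:|\xi_i|>t\}$. W.h.p., $\|\xi\|_\infty\le(mL)^{1/\alpha}$. For the $O(L)$ powers of two $t\in[1,2(mL)^{1/\alpha}]$, we have $E|\xi_i^{(t)}|\le CLt^{1-\ba}$. By Markov's inequality, w.h.p.\ all of them satisfy
\[
\|\xi^{(t)}\|_1\le L^4mt^{1-\ba},\qquad Z(t)\le L^2mt^{-\alpha}.
\]
In particular, $mB(u)\le\|\xi\|_1/m\le L^Cm^{1/\ba-1}$. The Cauchy--Schwarz inequality gives $mB(u)\le r$. Together with \eqref{eq:Blow}, this settles the case $\alpha\ge1$, and also the range $r\le1$.

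Let $\alpha<1$ and $1\le r\le m^{1/\alpha-1/2}$, which is the range where $\omega(r)=r^{q^*}$. Choose a power of two $t\ge1$ within a factor $2$ of $r^{2/(2-\alpha)}$. Every $e$ in \eqref{eq:B} satisfies
\[
\|e\|_1\le\|\xi^{(t)}\|_1+\sqrt{Z(t)}\,\|e\|_2\le L^Cm\,(t^{1-\alpha}+t^{-\alpha/2}r)\le L^Cmr^{q^*}.
\]
This completes the upper bound.

For the lower bound, Chernoff's inequality gives w.h.p.\ $Z(t)\ge cmt^{-\alpha}$ for all powers of two $t\in[1,(m/L^2)^{1/\alpha}]$, where $c\le1$. Let $e$ equal $t$ on $\lfloor cmt^{-\alpha}\rfloor$ of these indices and $0$ elsewhere. It is feasible for $r=t^{1-\alpha/2}$, and shows that $mB(u)\ge ct^{1-\alpha}=cr^{q^*}$. Monotonicity of $B$ extends the bound to all $r\ge1$, with the loss of a factor $L^C$.

\section{Proof of Theorem 4}
Here $\kappa=k^d$ and $L=k^{o(1)}$. For a concave penalty put $Q_p=k^{1+d/2}p(1/\sqrt k)$. If $p\ge L^{10}B$ and $Q_p\le k^{-3\delta}$, then Theorem 1 applies with $\rho=k^{-\delta}$. Conversely, if $\Err(P)\le c_2$, then Theorem 2 and concavity give $Q_p\le96$, and $p(u)\ge B(u)/(4L^2)$ for $u\ge L^3/\sqrt m$.

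(a) The supremum of $\omega(\sqrt m\,u)/(mu^q)$ is attained at $u=m^{-1/2}$ or at $u=m^{1/\ba-1}$, and equals $m^{-\zeta}$. By Lemma 6, the weight $\nu=L^Cm^{-\zeta}$ ensures $p\ge L^{10}B$, while $\Err\le c_2$ requires $\nu\ge L^{-C}m^{-\zeta}$. Since $Q_p=\nu k^{(2+d-q)/2}$, recovery succeeds when $\theta\zeta>(2+d-q)/2$ and fails under the reverse strict inequality.

(b) Let $p$ be comparable to $a\min(|u|,b)$. By Lemma 6, the choice $a=L^Cm^{-1/2}$, $ab=L^Cm^{1/\ba-2}$ ensures $p\ge L^{10}B$. Conversely, $\Err\le c_2$ requires $a\ge L^{-C}m^{-1/2}$ and $ab\ge L^{-C}m^{1/\ba-2}$. The least possible $Q_p$ is thus, up to a factor $L^C$, the smaller of those for $q=1$ and $q=0$.

(c) By Lemma 6, the quantity $Q$ of Corollary 1 equals $k^{d/2}(k/m)^{1-q^*/2}$ up to a factor $L^C$. All separable penalties therefore fail for $\theta<1+d/(2-q^*)=1+d(1-\ba/2)$. At $q=q^*$ we have $\zeta=1-q^*/2$, so (a) attains this exponent.

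(d) Combine (a) for $q=1$ with Theorem 3.

(e) Let $\rho^*=k^{2/\ba-1/2}m^{-1/\ba}$, which is the positive solution of
\[
(k/m)^{1-q^*/2}\rho^{q^*}=\rho/\sqrt k .
\]
In the stated range, $\rho^*$ is polynomially smaller than $1$, and polynomially larger than both $1/\sqrt k$ and $\sqrt{k/m}$. Theorem 1 applies to the $\ell_{q^*}$ penalty of (a) with $\rho=L^C\rho^*$. Conversely, for a separable penalty with $\Err\le c_2$, take $\rho=\max(\Err,\sqrt{k/m})$. Evaluating \eqref{eq:nec} at $u=\rho/\sqrt k$ and using Lemma 6 gives $(k/m)^{1-q^*/2}\rho^{q^*}\le L^C\rho/\sqrt k$. Hence $\rho\ge L^{-C}\rho^*$, and so $\Err\ge L^{-C}\rho^*$.

\end{document}
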